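# A Short Proof of the Singularity Condition for Three-Layer Perceptrons

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Fukumizu's theorem on three-layer perceptrons with logistic hidden units: under a continuous positive input density, the Fisher information matrix is singular exactly when some hidden unit is redundant. The proof clears the denominators in a linear relation among the derivatives of the network and evaluates the result at one explicit complex point. Its tools are the Cauchy–Schwarz inequality and the fact that an entire function vanishing on the real line is zero. It needs no generic directions, Laurent expansions or induction.

## 1 INTRODUCTION

Many criteria for selecting training data involve the inverse of a Fisher information matrix. For a three-layer perceptron this inverse may fail to exist. Fukumizu (1996a, 1996b) showed that the failure always comes from a redundant hidden unit, and based an active learning method on removing such units.

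The substance of his theorem is that the derivatives of a network without redundant units are linearly independent. His proof restricts them to a family of generic lines and studies their complex poles. Poles are also used in work on the uniqueness of weights (Albertini et al., 1993; Fefferman, 1994) and in later independence theorems (Benning, 2025; Grohs & Trödler, 2026).

We prove the same theorem, for any numbers of input, hidden and output units, by a single substitution. The point substituted lies on a complex line parallel to the longest weight vector that occurs in the relation. The proof is contained in Section 3.2 and uses no earlier result on neural networks.

## 2 INFORMATION MATRIX OF A PERCEPTRON

### 2.1 DEFINITIONS

Let $s(t)=1/(1+e^{-t})$. A three-layer perceptron with $H$ hidden units is the map $f(\cdot\,;\theta):\mathbf R^L\to\mathbf R^M$ with components

$$
f_i(x;\theta)=\sum_{j=1}^H w_{ij}\,s(\ell_j(x))+\eta_i,\qquad \ell_j(x)=u_j\cdot x+\zeta_j .
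$$

The parameter $\theta$ consists of all the real numbers $w_{ij},\eta_i,u_{jk},\zeta_j$. We write $w_j=(w_{1j},\dots,w_{Mj})$ and $s_j=s(\ell_j)$, and $\|\cdot\|$ is the Euclidean norm. For an input density $r$, the information matrix is

$$
J_{ab}=\int \frac{\partial f(x;\theta)}{\partial\theta_a}\cdot\frac{\partial f(x;\theta)}{\partial\theta_b}\;r(x)\,dx .
$$

As in the original theorem, these integrals are understood to exist. They do whenever $r$ has finite second moments.

### 2.2 REVIEW OF EARLIER PROOFS

Sussmann (1992) proved that the functions $1,s_1,\dots,s_H$ are linearly independent when the $\ell_j$ are nonconstant and distinct up to sign. The information matrix also involves $s'(\ell_j)$ and $x_k s'(\ell_j)$, so more is required.

Fukumizu (1996a) first constructs a basis of $\mathbf R^L$ along each vector of which the units remain nonconstant and distinct up to sign. He continues a linear relation holomorphically along each of these $L$ lines, outside the poles of the units. Removability of the singularities gives equations for the coefficients, and the equations from the $L$ lines are then combined. The details are deferred to Fukumizu (1996b).

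The idea of looking at a pole of the steepest unit is not ours. We recall it from the one-variable argument of Albertini et al. (1993), and we recall that Sontag (1996) treats derivatives of the units in a similar way. Clearing denominators and substituting a root is the classical cover-up method for partial fractions.

Several recent works prove more general statements. Benning (2025, Section 8.2) allows polynomial coefficients, and begins with a meromorphic argument for one-dimensional inputs. Bioli et al. (2026, Proposition 2.3) allow polynomial multiples of all derivatives of $\tanh$, together with exponentials. Grohs and Trödler (2026, Theorem 1.3) treat networks of arbitrary depth by means of a "private-poles" lemma.

## 3 SINGULARITY CONDITION

### 3.1 A PROBLEM OF SHARED POLES

Different units may have common poles. For instance,

$$
1+e^{-3t}=(1+e^{-t})(1-e^{-t}+e^{-2t}),
$$

so every pole of $s(t)$ is also a pole of $s(3t)$. We must therefore find a point where exactly one denominator vanishes. We must also ensure that the corresponding numerator does not vanish there. The point (d) below meets both requirements.

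### 3.2 THE THEOREM AND ITS PROOF

The three conditions in the theorem describe a unit that is constant, a unit that is disconnected from the output, and a pair of duplicate units.

**Theorem 1** (Fukumizu). *Let the density $r$ be continuous and everywhere positive. The matrix $J$ is singular if and only if one or more of the following holds:*

*(1) $u_j=0$ for some $j$;*

*(2) $w_j=0$ for some $j$;*

*(3) $(u_j,\zeta_j)=\pm(u_k,\zeta_k)$ for some $j\ne k$.*

*Proof.* For a real vector $v$,

$$
v^TJv=\int\Big\|\sum_a v_a\frac{\partial f}{\partial\theta_a}\Big\|^2r\,dx .
$$

The integrand is continuous and $r>0$. Hence $J$ is singular if and only if the functions $\partial f/\partial\theta_a$ are linearly dependent.

*Sufficiency.* Under (1), $\partial f/\partial w_{1j}=s(\zeta_j)\,\partial f/\partial\eta_1$. Under (2), $\partial f/\partial\zeta_j=0$. Under (3), either $s_j=s_k$ or $s_j+s_k=1$. Accordingly, either $\partial f/\partial w_{1j}=\partial f/\partial w_{1k}$ or $\partial f/\partial w_{1j}+\partial f/\partial w_{1k}=\partial f/\partial\eta_1$.

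*Necessity.* Suppose that (1)–(3) all fail. Take a linear relation among the derivatives with respect to $w_{ij},\eta_i,u_{jk},\zeta_j$, with coefficients $\alpha_{ij},\alpha_{i0},\beta_{jk},\beta_{j0}$ respectively. Put $b_j(x)=\sum_k\beta_{jk}x_k+\beta_{j0}$ and $E_j=1+e^{-\ell_j}=1/s_j$. Since $s'=s-s^2$, the $i$th component of the relation is

$$
\alpha_{i0}+\sum_j\Big(\frac{q_j}{E_j}+\frac{p_j}{E_j^2}\Big)=0,
\qquad p_j=-w_{ij}b_j,\quad q_j=\alpha_{ij}+w_{ij}b_j .
\tag{a}
$$

We claim that, for each $i$, the real affine functions $p_j,q_j$ are all identically zero. This gives $\alpha_{ij}=\alpha_{i0}=0$ and $w_{ij}b_j=0$ for all $i,j$. As $w_j\ne0$, it also gives $b_j=0$, so the relation is trivial.

Suppose the claim fails for some $i$. Omit from (a) the units with $p_j=q_j=0$, and number the others so that $u_1$ has the largest norm. Let $P/E_1^n$ be the highest nonzero term of the first unit. That is, $(P,n)=(p_1,2)$ if $p_1\neq0$, and $(P,n)=(q_1,1)$ otherwise. Multiplying (a) by $E_1^n\prod_{j>1}E_j^2$ gives

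$$
P\prod_{j>1}E_j^2+E_1G=0\quad\text{on }\mathbf R^L,
\tag{b}
$$

where $G$ is a polynomial in the input variables and the $E_j$.

Fix $x\in\mathbf R^L$ with $P(x)\ne0$. At the point $x+tu_1$, the left side of (b) is an entire function of $t$ that vanishes for real $t$. Therefore

$$
\text{(b) holds at }x+tu_1\text{ for every }t\in\mathbf C.
\tag{c}
$$

We apply this to

$$
z=x+\tau u_1,\qquad \tau=\frac{\pi\sqrt{-1}-\ell_1(x)}{\|u_1\|^2}.
\tag{d}
$$

Here $\ell_1(z)=\pi\sqrt{-1}$, so $E_1(z)=0$. By (c), either $P(z)=0$ or $E_j(z)=0$ for some $j>1$.

The first case is impossible, because $P(z)=P(x)+\gamma\tau$ with $\gamma$ real, $P(x)$ real and nonzero, and $\tau$ not real.

In the second case, $\ell_j(z)$ is an odd multiple of $\pi\sqrt{-1}$. Its imaginary part is $\pi\,(u_j\cdot u_1)/\|u_1\|^2$, so

$$
\|u_1\|^2\le|u_j\cdot u_1|\le\|u_j\|\,\|u_1\|\le\|u_1\|^2 .
$$

Equality holds throughout, and hence $u_j=\varepsilon u_1$ with $\varepsilon=\pm1$. The number $\ell_j(z)-\varepsilon\ell_1(z)=\zeta_j-\varepsilon\zeta_1$ is then both real and purely imaginary, so it is zero. This is condition (3), a contradiction. ∎

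## 4 COMPARISON

The table lists what the proof removes from the argument of Fukumizu (1996a).

| Task | Earlier argument | Section 3.2 |
|---|---|---|
| Passing to one variable | Construct $L$ independent lines, each separating all the units | Use one explicit line |
| Continuation | Work outside $H$ infinite sets of poles, which may overlap | Use one entire function |
| Extracting coefficients | Analyze the singularities of every unit | Substitute one point |
| Returning to $L$ variables | Combine the equations from all the lines | Unnecessary, since $P(x)\ne0$ was chosen first |

The main saving is that our line does not have to separate the units. It only has to separate the first unit from the others at one point, and the Cauchy–Schwarz inequality guarantees this.

As an example, take zero thresholds and the weight vectors $(3,0)$, $(1,1)$, $(1,-1)$, $(0,1)$, and suppose $P(0)\neq0$. On the line through $x=0$ in the direction $u_1=(3,0)$, the second and third units coincide and the fourth is constant. This line violates both requirements of the earlier argument. Nevertheless, the values of the $\ell_j$ at the point (d) are $\pi\sqrt{-1}\,(1,\tfrac13,\tfrac13,0)$, and only $E_1$ vanishes.

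This detailed comparison is with the published sketch of Fukumizu (1996a). For the other works in Section 2.2 we rely on recollection or on parts of their texts, and we have not examined their complete proofs. We know of no earlier use of the line in (d) for this theorem, but we cannot exclude one.

## 5 CONCLUSION

We have reproved the singularity condition for three-layer logistic perceptrons under its original hypotheses. After denominators are cleared, any nontrivial relation among the derivatives of a network without redundant units is contradicted at a single complex point. That point is given by an explicit formula in terms of the longest weight vector in the relation.
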